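\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\sP}{\mathsf P}
\newcommand{\dd}{\mathsf d}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
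\newcommand{\wh}{\widehat}
\newcommand{\ex}{\mathrm{ex}}

\title{Testing Conditional Distribution Equality Using Dependent Pairs:\\ The Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a paired test of conditional distribution equality, two responses are observed at each covariate value and their dependence is unrestricted. When the responses are close, as for two similar generative models run with a common seed, pairing should make testing easier. We determine by how much. For smooth alternatives separated in average conditional maximum mean discrepancy or total variation, we find the minimax sample complexity, up to logarithmic factors, as a function of the mean squared distance within a pair. It has four regimes. One sample-splitting test attains all of them, is valid in finite samples, and needs no knowledge of the dependence. For close pairs, allowing arbitrary dependence under the null costs a polynomial factor relative to assuming exchangeability, and in one regime testing is as hard as estimating the difference between the two laws. The lower bound comes from a moment-matching construction that runs through all scales of the within-pair distance.
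\end{abstract}

\noindent\textbf{Keywords.} Conditional distribution; coupling; minimax testing; moment matching; paired data; sample splitting.

\smallskip
\noindent\textbf{MSC codes.} 62G10, 62C20, 62H15

\section{Introduction}\label{sec:intro}

Conditional distribution equality (CDE) testing asks whether two responses follow the same law given a covariate. It is used to check a simulator against data and to compare the outputs of two models. Specifically, let $X,Y\in[0,1]^{d_X}$ and $Z\in[0,1]^{d_Z}$. From independent copies of $(X,Y,Z)$ we wish to test
\begin{equation}\label{eq:H0}
H_0:\ \PP_{X\mid Z}=\PP_{Y\mid Z}\quad \PP_Z\text{-almost surely}.
\end{equation}
Following \citet{chatterjee} and \citet{jin}, we leave the dependence between $X$ and $Y$ given $Z$ unrestricted. In particular, $H_0$ does not imply that the pair is exchangeable, that is, that $(X,Y,Z)$ and $(Y,X,Z)$ have the same law.

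\citet{jin} learn two conditional generators on one part of the sample and studentize a score on the other. Their test tolerates dependence within pairs, but their theory does not describe what can be gained from it. It assumes that the variance of the score stays bounded away from zero, which fails when $\E\|X-Y\|^2\to0$. Yet making $X-Y$ small is the purpose of a paired design. This happens when a model and a slightly modified version share their random seed, and also when $Z$ nearly determines both responses. Their local power result further requires an estimation error smaller than the signal. Classical theory suggests that such a requirement should be avoidable, since nonparametric testing is usually much easier than estimation.

In this work, we determine how many pairs are needed to detect a smooth discrepancy of size $\eps$ when $\E\|X-Y\|^2\le\delta^2$. Let $k$ be the number of cells needed to resolve the discrepancy, let $\kappa$ be $\delta^2$ measured in the relevant unit of length, and put $\rho=\kappa/\eps$; see \eqref{eq:param}. Up to logarithmic factors, the answer is
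\begin{equation}\label{eq:N}
N(k,\eps,\kappa)=\frac1\eps\Big\{1+\rho\sqrt k+\min\big(\rho k,\ \rho^{1/3}k^{2/3}\big)\Big\}.
\end{equation}
If the test only has to be valid for exchangeable pairs, the answer is instead
\begin{equation}\label{eq:Nex}
N_{\ex}(k,\eps,\kappa)=\frac1\eps\Big\{\rho\sqrt k+\min\big(\rho,\ \rho^{1/3}\big)\,k^{2/3}\Big\}.
\end{equation}

These formulas have three consequences. First, $n$ close pairs can reveal discrepancies of order nearly $1/n$, with no restriction on the dependence under the null. Second, \eqref{eq:N} and \eqref{eq:Nex} have the same order for $\rho\ge1$ and separate polynomially as $\rho$ decreases. Third, for $k^{-1}\le\rho\le k^{-1/2}$ we have $N\asymp k\kappa/\eps^2$. With this many pairs one can already estimate the entire difference between the two laws to accuracy $\eps$. In this regime testing has at most a logarithmic advantage over estimation, whatever test or generative model is used.

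\subsection{Related Literature and Our Contributions}

The paired CDE problem was studied by \citet{chatterjee} with nearest neighbors and by \citet{jin} with generative models. Both use the expected conditional maximum mean discrepancy (ECMMD). A generative test for unpaired samples is given by \citet{gao}. Without covariates, \eqref{eq:H0} is the hypothesis of marginal homogeneity \citep{stuart}. For this hypothesis, a recent preprint obtains the minimax rate $n^{-1/2}$ in kernel mean distance when the pairing is hidden \citep{hidden}. To our knowledge, minimax rates that account for the closeness of observed pairs have not been obtained before.

For smooth densities, minimax testing goes back to \citet{ingster}; see \citet{arias} for two independent samples. On an alphabet of size $k$, \citet{chan} proved that two-sample testing has sample complexity $\sqrt k/\eps^2+k^{2/3}/\eps^{4/3}$, which is the order of \eqref{eq:N} at $\kappa=1$. \citet{gerber} attained this rate with a learned sign function and a held-out test. Our procedure combines that idea with a continuous version of the flattening device of \citet{dk}. It is calibrated by an inequality of empirical Bernstein type; see \citet{wsr} for the product-martingale argument behind such bounds.

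Our lower bound also uses known ingredients. The term $1/\eps$ comes from the rare-event argument of \citet{bahadur}. Hiding a few informative cells among uninformative heavy ones is standard in two-sample lower bounds \citep{chan,dk}. Priors with matching moments appear in functional estimation \citep{lepski,wu} and in tolerant testing, where the null is a neighborhood and testing can be nearly as hard as estimation \citep{canonne}.

Our main contribution is the pair of rates \eqref{eq:N} and \eqref{eq:Nex}. They show that an exact null hypothesis can be as hard as estimation, solely because the pairs need not be exchangeable. The main new tool is a recursive construction that matches moments at one within-pair distance and passes the resulting imbalance to rarer, more distant pairs. The mean square of the imbalance grows only by a constant factor over all stages, which keeps the bound sharp up to logarithms.

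\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $Z_S$ for the coordinates of $Z$ in $S\subset[d_Z]$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm, and $\|g\|_1=\int\|g(u)\|\,du$. The point mass at $t$ is $\dd_t$, and $|\sigma|$ is the total variation norm of a signed measure $\sigma$. We fix a level $\alpha>0$ and a type II error $\beta>0$ with $\alpha+\beta<1$. Constants $c,C$ may change from line to line. They depend only on $\alpha$, $\beta$, $d_X$ and the quantities $\cK$, $s$, $m$ introduced below. The relation $\asymp$ means equality up to such constants.

\section{Conditional Distribution Equality Testing via Paired Differences}\label{sec:method}

We first define the discrepancies and the alternatives, then describe the test, and finally state its guarantees and the matching lower bounds.

\subsection{Population CDE measures}

Let $\cK$ be a characteristic kernel on $[0,1]^{d_X}$ with reproducing kernel Hilbert space $\cH$. We assume that $\cK(x,x)\le1$ and that $x\mapsto\cK(x,\cdot)$ is Lipschitz, as it is for the Gaussian kernel. The dimension $d_Z$ may be large, but the discrepancy should be visible from an unknown set $S$ of $m$ coordinates. We treat two cases together.

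\begin{enumerate}[leftmargin=2.6em]
\item[(M)] Let $D=m\ge1$, and let $\Delta:\R^D\to\cH$ be the Lebesgue density of the measure $A\mapsto\E[\{\cK(X,\cdot)-\cK(Y,\cdot)\}1\{Z_S\in A\}]$. Then
\[
\|\Delta\|_1=\E\,\mathrm{MMD}(\PP_{X\mid Z_S},\PP_{Y\mid Z_S}),
\]
where MMD is the maximum mean discrepancy. This is the first-moment version of the ECMMD.
\item[(V)] Let $D=d_X+m$ with $m\ge0$, and let $\Delta:\R^D\to\R$ be the Lebesgue density of $\PP_{XZ_S}-\PP_{YZ_S}$. Then
\[
\|\Delta\|_1=2\,\E\,\mathrm{TV}(\PP_{X\mid Z_S},\PP_{Y\mid Z_S}),
\]
where TV is the total variation distance. Taking $m=0$ gives the classical paired two-sample problem.
\end{enumerate}

Fix $s>0$ and let $p=\lfloor s\rfloor+1$. Define $\nabla_y^p\Delta(u)=\sum_{j=0}^p(-1)^j\binom pj\Delta(u+jy)$. The class of alternatives $\cA(\eps,\delta)$ consists of the laws satisfying the following assumption.

\begin{assumption}\label{ass}
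For some $S\subset[d_Z]$ with $|S|=m$, the density $\Delta$ exists and
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla_y^p\Delta\|_1\le\|y\|^s$ for all $y\in\R^D$;
\item $\|\Delta\|_1\ge\eps$;
\item $\E\|X-Y\|^2\le\delta^2$.
\end{enumerate}
\end{assumption}

\noindent Part (a) is smoothness of order $s$ in the Besov space $B^s_{1,\infty}$, so smoothness and separation are measured in the same norm. Only the difference of the two laws is constrained. The laws themselves, and $\PP_Z$, may be rough or singular. Part (c) is the only condition on the dependence. Define
\begin{equation}\label{eq:param}
k=\eps^{-D/s},\qquad
\kappa=\begin{cases}\min(1,\delta^2)&\text{in case (M)},\\ \min(1,\delta^2\eps^{-2/s})&\text{in case (V)},\end{cases}
\qquad \rho=\frac\kappa\eps .
\end{equation}

We now turn each observation into a function. Let $\psi$ be a smooth probability density on $\R^D$ supported in $[0,1]^D$. Put
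\[
\varphi(u)=\sum_{j=1}^p(-1)^{j+1}\binom pj j^{-D}\psi(u/j),\qquad c_\varphi=\frac{1}{2\sup|\varphi|}.
\]
For a set $S$, a bandwidth $h\le1$ and $u\in\Omega=[0,p+1]^D$, the \emph{paired difference} is
\[
\xi(u)=\begin{cases}
c_\varphi\,\varphi\big(\frac{u-Z_S}h\big)\{\cK(X,\cdot)-\cK(Y,\cdot)\}&\text{in case (M)},\\[3pt]
c_\varphi\big\{\varphi\big(\frac{u-(X,Z_S)}h\big)-\varphi\big(\frac{u-(Y,Z_S)}h\big)\big\}&\text{in case (V)}.
\end{cases}
\]
Let $d\mu=h^{-D}du$ on $\Omega$, and let $a=2p^D$. For every observation,
\begin{equation}\label{eq:basic}
W:=\sup_u\|\xi(u)\|\le1,\qquad \mu\{u:\xi(u)\ne0\}\le a .
\end{equation}
Under $H_0$ we have $\E\xi(u)=0$ for all $u$. The next lemma, proved in Section~\ref{sm:lemma}, describes $\xi$ under the alternative.

\begin{lemma}\label{lem:feat}
Let $\eps\le1$, suppose that Assumption~\ref{ass} holds with the set $S$, and let $h_0/2<h\le h_0:=(\eps/2)^{1/s}/\sqrt D$. Then
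\[
\mu(\Omega)\le Ck,\qquad \E W^2\le C\kappa,\qquad \int\|\E\xi\|\,d\mu\ge c\eps .
\]
Moreover, $\wh\Delta=(nc_\varphi h^D)^{-1}\sum_{i=1}^n\xi_i$ satisfies $\E\|\wh\Delta-\Delta\|_1\le\eps/2+C\sqrt{k\kappa/n}$.
\end{lemma}

Thus $Ck\kappa/\eps^2$ pairs suffice to estimate $\Delta$ to accuracy $\eps$. Since $\int\|\E\xi\|\,d\mu\le a\,\E W$, the lemma also shows that $\cA(\eps,\delta)$ is empty unless $\kappa\ge c\eps^2$.

\subsection{Testing procedure}\label{sec:proc}

\noindent\textit{Witness functions.}
Split $3n$ observations into folds $\cJ^{(1)},\cJ^{(2)},\cJ^{(3)}$ of size $n$. Let $\cM$ be the collection of all $(S,h)$ such that $|S|=m$ and $h$ is a power of two in $[n^{-1/s},1]$. For each member of $\cM$, compute
\[
\wh g(u)=\sum_{i\in\cJ^{(1)}}\xi_i(u),\qquad \wh v(u)=\sum_{i\in\cJ^{(2)}}\|\xi_i(u)\|^2,\qquad
f_1=\frac{\wh g}{\|\wh g\|},\qquad f_2=\frac{\wh g}{1+\wh v}.
\]
The ratios are taken pointwise in $u$, and $0/0=0$ throughout.

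\smallskip
\noindent\textit{Studentization.}
For $f\in\{f_1,f_2\}$ and $i\in\cJ^{(3)}$, let $U_i=\int\langle f,\xi_i\rangle\,d\mu$. By \eqref{eq:basic}, $|U_i|$ is at most
\[
B=\min\Big\{a\sup_u\|f(u)\|,\ \Big(a\int\|f\|^2d\mu\Big)^{1/2}\Big\}.
\]
With $\ell=\log\{2|\cM|\log_2(8n)/\alpha\}$, define
\begin{equation}\label{eq:T}
T(f)=\frac{\sum_{i\in\cJ^{(3)}}U_i}{\big(\sum_{i\in\cJ^{(3)}}U_i^2+\ell B^2\big)^{1/2}} .
\end{equation}
The test rejects $H_0$ if $T(f)\ge5\sqrt\ell$ for at least one of the $2|\cM|$ witnesses. It does not use $\eps$, $\delta$, the relevant set $S$, or the law of $Z$.

\subsection{Theoretical properties}

Our first theorem gives the size and power of this test. Its proof is in Section~\ref{sm:upper}.

\begin{theorem}\label{th:test}
Under every law satisfying $H_0$, and for every $n$, the test rejects with probability at most $\alpha$. If $\eps\le1$ and $n\ge C\ell^2N(k,\eps,\kappa)$, it rejects with probability at least $1-\beta$ under every law in $\cA(\eps,\delta)$.
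\end{theorem}

Let $\cP_0$ be the set of laws satisfying $H_0$, and let $\cP_{\ex}\subset\cP_0$ be the set of laws with exchangeable pairs. For a null class $\cP$, let $n^*(\cP)$ be the smallest sample size at which some test has level $\alpha$ over $\cP$ and power at least $1-\beta$ over $\cA(\eps,\delta)$. The following theorem is our main result. The upper bounds are proved in Section~\ref{sm:upper}, and the lower bounds in Sections~\ref{sm:priors} and~\ref{sm:lower}.

\begin{theorem}\label{th:main}
In both cases (M) and (V), there are constants $c,C>0$ such that, whenever $\eps\le c$ and $\kappa\ge C\eps^2$,
\begin{align*}
\frac{c\,N(k,\eps,\kappa)}{\log^{10}(1/\eps)}&\le n^*(\cP_0)\le C\,N(k,\eps,\kappa)\log^2(d_Z/\eps),\\
\frac{c\,N_{\ex}(k,\eps,\kappa)}{\log^{10}(1/\eps)}&\le n^*(\cP_{\ex})\le C\,N_{\ex}(k,\eps,\kappa)\log^2(d_Z/\eps).
\end{align*}
The first lower bound, with $N-1/\eps$ in place of $N$, remains true if $\cP_0$ is restricted to laws with $\E\|X-Y\|^2\le\delta^2$.
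\end{theorem}

Table~\ref{tab} lists the regimes. The ratio $\rho$ ranges over $[C\eps,1/\eps]$, so all rows occur for small $\eps$ when $s>D$.

\begin{table}[ht]
\centering
\caption{Minimax sample complexity, up to logarithmic factors. Pairs get closer from top to bottom.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Range of $\rho=\kappa/\eps$ & Arbitrary dependence & Exchangeable null\\
\midrule
$\rho\ge k^{1/4}$ & $\kappa\sqrt k/\eps^2$ & $\kappa\sqrt k/\eps^2$\\
$1\le\rho\le k^{1/4}$ & $\kappa^{1/3}k^{2/3}/\eps^{4/3}$ & $\kappa^{1/3}k^{2/3}/\eps^{4/3}$\\
$k^{-1/2}\le\rho\le1$ & $\kappa^{1/3}k^{2/3}/\eps^{4/3}$ & $\kappa k^{2/3}/\eps^2$\\
$k^{-1}\le\rho\le k^{-1/2}$ & $\kappa k/\eps^2$ \quad (cost of estimating $\Delta$) & $\kappa k^{2/3}/\eps^2$\\
$\rho\le k^{-1}$ & $1/\eps$ & $\kappa k^{2/3}/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The two columns differ for the following reason. Under exchangeability, the pairs at each distance are balanced separately. A test may therefore discard the distant pairs and work with the close ones. Under $H_0$, many short moves in one direction can be offset by a few long moves in the other, so discarding is invalid. Our lower bound applies this offsetting repeatedly. Evidence carried by short moves is transferred to longer and rarer ones, until it is too rare to be seen. By the last statement of Theorem~\ref{th:main}, knowing $\delta$ under the null does not prevent this. It can remove at most the term $1/\eps$.
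\end{remark}

\begin{remark}
The size bound uses only that the $U_i$ are bounded and, given the training data, independent with mean zero. For a bounded kernel, the scores of \citet{jin} on one fold have these properties under $H_0$. Calibrating them by \eqref{eq:T} therefore gives finite-sample validity without consistent generators or a lower bound on the variance.
\end{remark}

\section{Examples}

We illustrate Theorem~\ref{th:main} in two settings, omitting logarithmic factors.

\smallskip
\noindent\textbf{Example 1:} \textit{Consider case (M) with $s=m$, so that $k=1/\eps$, and let $\delta^2=\eps^t$ with $0\le t<2$.}

The sample complexity is $\eps^{-(5/2-t)}$ for $t\le3/4$, then $\eps^{-(2-t/3)}$ for $3/4\le t\le3/2$, and then $\eps^{-(3-t)}$. At $t=3/2$, pairing lowers the cost from $\eps^{-5/2}$ to $\eps^{-3/2}$. An exchangeable null would lower it further, to $\eps^{-7/6}$.

\smallskip
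\noindent\textbf{Example 2:} \textit{Consider case (V) with $s>D$, and express the result as the smallest discrepancy detectable from $n$ pairs.}

For $\delta=1$ this is the classical rate $n^{-2s/(4s+D)}$. Pairing has no effect until $\delta$ falls below the resolution $\eps^{1/s}$. The rate then becomes $(\delta^2/n)^{2s/(4s+4+D)}$. For much closer pairs, in the fourth row of Table~\ref{tab}, it is $(\delta^2/n)^{s/(2s+2+D)}$, which is also the error bound for $\wh\Delta$. In the last row it is $1/n$.

\section{Conclusion}

We have determined, up to logarithms, how the difficulty of paired CDE testing depends on the mean squared distance within pairs. Closeness can be exploited without modeling the dependence. For sufficiently close pairs, however, validity under arbitrary dependence has a polynomial cost and can remove the advantage of testing over estimation.

We have not optimized the logarithmic factors or the constants in the test. Our sharp rates concern the first-moment discrepancies and the Besov class of Assumption~\ref{ass}. Separation in ECMMD itself, H\"older subclasses, or an almost sure bound on $\|X-Y\|$ may lead to different rates.

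\section*{Supplementary material}
The following sections contain all proofs.

\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\renewcommand{\theHsection}{SM\arabic{section}}

\section{Proof of Lemma~\ref{lem:feat}}\label{sm:lemma}

The bound on $\mu(\Omega)$ follows from $h\asymp\eps^{1/s}$. By Lipschitz continuity, $W\le C\|X-Y\|$ in case (M) and $W\le C\|X-Y\|/h$ in case (V). Since also $W\le1$, we obtain $\E W^2\le C\kappa$.

Let $\varphi_h=h^{-D}\varphi(\cdot/h)$, so that $\E\xi=c_\varphi h^D\varphi_h*\Delta$. The definition of $\varphi$ gives
\[
\Delta-\varphi_h*\Delta=\int(\nabla^p_{-hy}\Delta)\,\psi(y)\,dy .
\]
The $L^1$ norm of the right side is at most $(h\sqrt D)^s\le\eps/2$. Hence $\int\|\E\xi\|\,d\mu=c_\varphi\|\varphi_h*\Delta\|_1\ge c_\varphi\eps/2$. Finally, $\E\wh\Delta=\varphi_h*\Delta$, and the Cauchy--Schwarz inequality with \eqref{eq:basic} gives
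\[
\E\|\wh\Delta-\E\wh\Delta\|_1\le c_\varphi^{-1}\{\mu(\Omega)\,a\,\E W^2/n\}^{1/2}\le C\sqrt{k\kappa/n}.\qquad\qed
\]

\section{Proof of Theorem~\ref{th:test} and of the Upper Bounds}\label{sm:upper}

\subsection{Size}

Fix a witness and condition on the first two folds. We may assume $B>0$. Under $H_0$ the $U_i$ are independent and centered. For $0<\lambda\le1/(2B)$, the inequality $\log(1+t)\ge t-t^2$ on $[-1/2,1/2]$ gives
\begin{equation}\label{eq:mart}
\E\exp\Big(\lambda\sum U_i-\lambda^2\sum U_i^2\Big)\le\E\prod(1+\lambda U_i)=1 .
\end{equation}
Let $\Sigma$ be the denominator in \eqref{eq:T}, so that $\ell B^2\le\Sigma^2\le2n\ell B^2$. Then one of the numbers $\lambda=2^{-j}/B$, $1\le j\le\log_2(8n)$, lies in $(\sqrt\ell/(4\Sigma),\sqrt\ell/(2\Sigma)]$. If $T(f)\ge5\sqrt\ell$, the exponent in \eqref{eq:mart} at this $\lambda$ is at least $5\ell/4-\ell/4=\ell$. By Markov's inequality and a union bound, the size is at most $2|\cM|\log_2(8n)e^{-\ell}=\alpha$.

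\subsection{Power}

In the next proposition $k\ge1$, $\eps>0$ and $\kappa>0$ are arbitrary.

\begin{proposition}\label{prop:power}
Let $\xi$ be a random Hilbert-valued function satisfying \eqref{eq:basic}, with $\mu(\Omega)\le k$, $\E W^2\le\kappa$ and $\int\|\E\xi\|\,d\mu\ge\eps$. There is a constant $C_*$, depending only on $a$ and $\beta$, such that if $n\ge C_*\ell^2N(k,\eps,\kappa)$, then $\max\{T(f_1),T(f_2)\}\ge5\sqrt\ell$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
Let $\eta=\beta/5$, $y=n\eps$, $g=n\E\xi$ and $v=n\E\|\xi\|^2$. All integrals are with respect to $\mu$. We have
\[
\int\|g\|\ge y,\qquad\int v\le a\rho y,\qquad\E\|\wh g-g\|^2\le v .
\]
Given the first two folds, put $M_1=n\E U_i=\int\langle f,g\rangle$ and $M_2=n\E U_i^2$. By \eqref{eq:basic} and Cauchy--Schwarz, $M_2\le a\int\|f\|^2v$. With conditional probability at least $1-2\eta$, we have $\sum U_i\ge M_1-\sqrt{M_2/\eta}$ and $\sum U_i^2\le M_2/\eta$. It therefore suffices to show that, for one of the two witnesses and with probability at least $1-3\eta$,
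\begin{equation}\label{eq:goal}
M_1>6\ell\,\eta^{-1/2}(M_2+B^2)^{1/2}.
\end{equation}

\emph{The case $\rho\le k^{-1/2}$.} Here $y\ge C_*\ell^2(1+\rho k)$, and we use $f_1$. The triangle inequality gives $M_1\ge y-2\int\|\wh g-g\|$, and $\E\int\|\wh g-g\|\le\sqrt{ak\rho y}$. For large $C_*$, Markov's inequality gives $M_1\ge y/2$ with probability at least $1-\eta$. Since $M_2+B^2\le a^2(\rho y+1)$, \eqref{eq:goal} follows for large $C_*$.

\emph{The case $\rho>k^{-1/2}$.} Here $y\ge C_*\ell^2(\rho\sqrt k+\rho^{1/3}k^{2/3})$, and we use $f_2$. Define
\[
Q=\int\frac{\|g\|^2}{1+v},\qquad V=\min(k,\rho y).
\]
Note that $V\ge1$, because $\rho y\ge\rho^{4/3}k^{2/3}\ge1$. By Cauchy--Schwarz, $Q\ge y^2/(k+a\rho y)$. If $\rho y\ge k$, then $(1+a)Q\ge y/\rho\ge C_*\ell^2\sqrt k$. Otherwise $(1+a)Q\ge y^2/k\ge C_*\ell^2\sqrt{\rho y}$. In both cases,
\begin{equation}\label{eq:Q}
(1+a)Q\ge C_*\ell^2\sqrt V .
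\end{equation}

The variable $\wh v(u)$ is a sum of independent $[0,1]$-valued variables and has mean $v(u)$. The Chernoff bound gives
\[
\E(1+\wh v)^{-2}\le(1+v/2)^{-2}+e^{-v/8}\le C(1+v)^{-2}.
\]
Let $\wh Q=\int\|g\|^2/(1+\wh v)$, which is the mean of $M_1$ given the second fold. Using the independence of $\wh g$ and $\wh v$, we obtain
\begin{align*}
\E\int\frac{\|g\|^2(1+\wh v)}{(1+v)^2}&=Q,\\
\E(M_1-\wh Q)^2&\le a\,\E\int\frac{\|g\|^2v}{(1+\wh v)^2}\le CQ,\\
\E(M_2+B^2)&\le a\,\E\int\|f_2\|^2(1+v)\le C\int\frac{\|g\|^2+v}{1+v}\le C(Q+V).
\end{align*}
By Cauchy--Schwarz, $Q^2$ is at most $\wh Q$ times the integral in the first line. Three applications of Markov's inequality now show that, with probability at least $1-3\eta$,
\[
M_1\ge\eta Q-C\sqrt Q,\qquad M_2+B^2\le C(Q+V).
\]
Together with \eqref{eq:Q}, this gives \eqref{eq:goal} for large $C_*$.
\end{proof}

If $n\ge C/\eps$, then $\cM$ contains a member $(S,h)$ to which Lemma~\ref{lem:feat} applies. Changing the arguments of $N$ by constant factors changes $N$ by a constant factor. Hence Proposition~\ref{prop:power} completes the proof of Theorem~\ref{th:test}. Since $\ell\le C\{1+\log d_Z+\log\log(8n)\}$, the upper bound on $n^*(\cP_0)$ follows.

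\subsection{The exchangeable null}

Fix $h$ as in Lemma~\ref{lem:feat}, and write $k_1,\kappa_1,\eps_1$ for the three bounds given there. Let $t=2a\kappa_1/\eps_1\asymp\rho$. If $t\ge1$, then $N\le CN_{\ex}$ and the previous bound applies.

If $t<1$, run the test at this bandwidth with $\xi$ replaced by $\xi'=t^{-1}\xi\,1\{W\le t\}$, which also satisfies \eqref{eq:basic}. Swapping $X$ and $Y$ changes the sign of $\xi'$. Thus $\E\xi'=0$ under $\cP_{\ex}$, and the size bound is unchanged. Under the alternative,
\[
\int\|\E[\xi1\{W>t\}]\|\,d\mu\le a\kappa_1/t=\eps_1/2 .
\]
So Proposition~\ref{prop:power} applies to $\xi'$ with parameters $(k_1,\eps_1/(2t),\kappa_1/t^2)$. The ratio of the last two is the constant $1/a$. The corresponding value of $N$ is therefore of order $k^{2/3}t/\eps\asymp N_{\ex}$. \qed

\section{Least Favorable Priors in a Poisson Model}\label{sm:priors}

A \emph{type} is a pair $(w,\pm)$ consisting of a length $w\in\{1,1/2,1/4,\dots\}$ and a sign. A \emph{state} $\nu$ assigns nonnegative intensities $\nu_{w,\pm}$ to finitely many types. We write $\be_{w,\pm}$ for the unit vectors. The imbalance, mass and energy of a state are
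\[
b(\nu)=\sum_w w(\nu_{w,+}-\nu_{w,-}),\quad
|\nu|=\sum_w(\nu_{w,+}+\nu_{w,-}),\quad
\cE(\nu)=\sum_w w^2(\nu_{w,+}+\nu_{w,-}).
\]
A state is \emph{balanced} if $b(\nu)=0$. Let $\sP_\nu$ be the law of independent Poisson counts with means $\nu_{w,\pm}$. For a signed measure $\sigma$ on states, let $\sP\sigma=\int\sP_\nu\,d\sigma(\nu)$. All measures on states below have finite support. In Section~\ref{sm:lower}, a state will describe the pairs falling in one cell.

\begin{proposition}\label{prop:priors}
There are absolute constants $c_0,C_0>0$ such that for each $\eta\in(0,1)$ there are $c_1,k_0>0$ with the following property. Let $k\ge k_0$ be an integer, let $0<\eps^2\le\kappa\le1$, and put $\rho=\kappa/\eps$, $L=\lceil\log(k/\eps)\rceil$ and $\theta=n\eps/k$. If $1\le n\le c_1N(k,\eps,\kappa)/L^{10}$, then there are priors $\Pi_0,\Pi_1$ on states such that
\begin{enumerate}[label=(\roman*)]
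\item $\Pi_0$ is supported on balanced states;
\item $\Pi_1(|b|\ge\theta)\ge c_0$, and
\[
\int|b|\,d\Pi_1\le C_0\theta,\qquad\int|\nu|\,d\Pi_1\le C_0n/k,\qquad\int\cE\,d\Pi_1\le C_0\rho\theta ;
\]
\item $\mathrm{TV}\big((\sP\Pi_0)^{\otimes k},(\sP\Pi_1)^{\otimes k}\big)\le\eta$.
\end{enumerate}
If $n\le c_1(N-1/\eps)/L^{10}$, we may also require $\int\cE\,d\Pi_0\le C_0\rho\theta$. If $n\le c_1N_{\ex}/L^{10}$, we may require that all states use one and the same length.
\end{proposition}

\subsection{A four-point identity}

For $M\ge4$ put $a_M=3M^2/(2M-1)$ and $c_M=(M+1)/(4M-2)$. Note that $a_M\le2M$ and $4c_M\le1+2/M$.

\begin{lemma}\label{lem:four}
Let $L\ge3$, $M\ge4$ and $0\le\tau\le1/3$. There are finitely supported nonnegative measures $\gamma^+,\gamma^-$ on $[0,1]$, each of mass at most $4L^6\tau^3$, such that
\begin{equation}\label{eq:pi}
\pi=\dd_0+\big\{a_M\dd_{(1+1/M)\tau}+\gamma^-\big\}-\tfrac32(M+1)\dd_\tau-\big\{c_M\dd_{3\tau}+\gamma^+\big\}
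\end{equation}
integrates every polynomial of degree at most $L$ to zero. Moreover, for every state $\nu$ and every unit vector $\be$,
\[
\Big|\int\sP_{\nu+t\be}\,d\pi(t)\Big|\le|\pi|\,\frac{2^{L+2}}{(L+1)!}.
\]
\end{lemma}

\begin{proof}
Let $\pi_0$ be the right side of \eqref{eq:pi} without $\gamma^\pm$. Its atoms lie at offsets $-\tau$, $\tau/M$, $0$ and $2\tau$ from $\tau$. The identities
\[
1+a_M-\tfrac32(M+1)-c_M=0,\qquad -1+\frac{a_M}M-2c_M=0,\qquad 1+\frac{a_M}{M^2}-4c_M=0
\]
show that $\pi_0$ annihilates quadratics. Also,
\[
\int|t-\tau|^3\,d|\pi_0|(t)=(1+a_M/M^3+8c_M)\tau^3\le4\tau^3 .
\]
For a polynomial $q$ of degree at most $L$, the Markov brothers' inequality states that $\|q'\|_\infty\le2L^2\|q\|_\infty$ on $[0,1]$ \citep[Chapter 4]{devore}. A Taylor expansion at $\tau$ therefore gives
\[
\Big|\int q\,d\pi_0\Big|\le\tau^3\|q'''\|_\infty\le8L^6\tau^3\|q\|_\infty .
\]
The dual unit ball of this finite-dimensional polynomial space is the convex hull of the point evaluations and their negatives. Hence there is a finitely supported signed measure $\gamma$ with $|\gamma|\le8L^6\tau^3$ that agrees with $\pi_0$ on these polynomials. Its total mass is zero, so its positive and negative parts $\gamma^\pm$ each have mass at most $4L^6\tau^3$. Then $\pi=\pi_0-\gamma$ has the first property.

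For the second, let $\mathsf S$ be the operator on measures that adds one point of type $\be$. Then
\[
\sP_{\nu+t\be}=\sum_{j\ge0}\frac{t^j}{j!}(\mathsf S-I)^j\sP_\nu,\qquad|(\mathsf S-I)^j\sP_\nu|\le2^j .
\]
The terms with $j\le L$ integrate to zero against $\pi$, and $\sum_{j>L}2^j/j!\le2^{L+2}/(L+1)!$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priors}}

In this proof $C$ denotes absolute constants. We take $c_1$ small and $k_0$ large, so that $L$ is large as well. Let $w_0$ be the power of two with $\min(1,\rho)/2<w_0\le\min(1,\rho)$. Since $\eps^2\le\kappa\le1$,
\begin{equation}\label{eq:w0}
\frac\theta{w_0}\le\frac{2n}k,\qquad \frac{\rho\theta}{w_0^2}=\frac nk\cdot\frac\kappa{w_0^2}\le\frac{4n}k .
\end{equation}
The hypothesis implies that $n\le2c_1(N-1/\eps)/L^{10}$ or $n\le2c_1/\eps$. We use Case 1 only when the first inequality fails. Since $N_{\ex}\le N-1/\eps$, the last two claims of the proposition concern only Cases 2 and 3.

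\medskip
\noindent\textbf{Case 1: $n\le2c_1/\eps$.}
Let $\Pi_1$ be the point mass at $\nu_0=(\theta/w_0)\be_{w_0,+}$, and let $\Pi_0$ be the point mass at $\nu_0+\theta\be_{1,-}$. Then (i) holds, and (ii) follows from \eqref{eq:w0} and $w_0\le\rho$. The distance in (iii) is at most the expected number of additional points, which is $k\theta=n\eps\le2c_1$.

\medskip
\noindent\textbf{Case 2: $\rho\ge k^{1/4}$.}
Here $N-1/\eps\le2\rho\sqrt k/\eps$, so $n\eps\le4c_1\rho\sqrt k$. Use only the length $1$. Under $\Pi_0$, let $\nu_{1,\pm}=\rho\theta$. Under $\Pi_1$, let $\nu_{1,\pm}=\rho\theta\pm\zeta\theta/2$, where $\zeta$ is a uniform random sign. Then (i), (ii) and the last two claims hold. The identity
\[
\sum_x\frac{\sP_{\nu'}(x)\sP_{\nu''}(x)}{\sP_\nu(x)}=\exp\sum_j\frac{(\nu'_j-\nu_j)(\nu''_j-\nu_j)}{\nu_j}
\]
shows that the $\chi^2$ divergence between the products in (iii) is
\[
\cosh^k\Big(\frac\theta{2\rho}\Big)-1\le\exp\Big(\frac{k\theta^2}{8\rho^2}\Big)-1\le e^{2c_1^2}-1 .
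\]
This proves (iii).

\medskip
\noindent\textbf{Case 3: $\rho<k^{1/4}$.}
Let the largest permitted length be $\bar w=1$, except that for the last claim of the proposition we take $\bar w=w_0$. In this case the term $\rho\sqrt k$ is dominated by the last term in both \eqref{eq:N} and \eqref{eq:Nex}. Also, $\min(\rho,\rho^{1/3})\le2(\rho w_0^2)^{1/3}$. For either choice of $\bar w$, the corresponding hypothesis therefore gives
\begin{equation}\label{eq:theta}
\theta\le4c_1L^{-10}\min\big\{\rho,\ (\rho\bar w^2/k)^{1/3}\big\}.
\end{equation}
In particular $\theta\le8c_1L^{-10}w_0$. Put
\[
\tau_0=L^{-7},\qquad\omega=\rho\theta/\bar w^2 .
\]
If $\rho\le1$, then $\omega\le4\theta/\rho\le16c_1$. If $\rho>1$, then $\bar w=1$ and $\omega\le4c_1\rho^{4/3}k^{-1/3}\le4c_1$. So $\omega\le1/2$.

\medskip
\noindent\emph{Step 1: the recursion.}
We attach to a state a label $r\in(0,\bar w]$, which bounds its imbalance. Let $w(r)$ be the smaller of $\bar w$ and the least power of two that is at least $\max(w_0,r/\tau_0)$. This function is nondecreasing. Every labelled state $(\nu,r)$ will satisfy
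\begin{equation}\label{eq:inv}
|b(\nu)|\le r,\qquad|\nu|\le3r/w_0,\qquad\cE(\nu)\le3r\,w(r).
\end{equation}
Call $(\nu,r)$ \emph{active} if $r\le\tau_0\bar w$, and \emph{stopped} otherwise. We define nonnegative measures $R_0,R_1,\dots$ on labelled states. The measure $R_0$ is the unit mass at $(\nu_0,\theta)$, where $\nu_0=(\theta/w_0)\be_{w_0,+}$. This labelled state is active and satisfies \eqref{eq:inv}.

Suppose that $(\nu,r)$ is active and belongs to the support of $R_j$. Let $w=w(r)$, and let $\be$ be the unit vector with length $w$ and sign opposite to that of $b(\nu)$ (either sign if $b(\nu)=0$). Apply Lemma~\ref{lem:four} with
\[
M=M_j=(j+2)^2,\qquad\tau=|b(\nu)|/w\le r/w\le\tau_0 .
\]
Push the four groups of terms in \eqref{eq:pi} forward by $t\mapsto\nu+t\be$. The result has the form
\begin{equation}\label{eq:split}
\dd_\nu+F_{\nu,r}-G_{\nu,r}-H_{\nu,r},
\end{equation}
with nonnegative measures $F_{\nu,r},G_{\nu,r},H_{\nu,r}$, whose dependence on $j$ we suppress. The measure $G_{\nu,r}$ is concentrated at $\nu+\tau\be$, which is balanced. In $H_{\nu,r}$, give the atom coming from $\dd_{3\tau}$ the label $r'=2r$, and give the atoms coming from $\gamma^+$ the label $r'=w$. Let $R_{j+1}$ be the integral of $H_{\nu,r}$ over the active part of $R_j$.

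We check \eqref{eq:inv} for these new states. The first has absolute imbalance $2|b(\nu)|\le2r$. The others have absolute imbalance $\big||b(\nu)|-tw\big|\le w$. In all cases $2r\le r'\le\bar w$, and the added intensity is at most $3r'/(2w)$. The new mass is therefore at most $3r/w_0+3r'/(2w_0)\le3r'/w_0$. The new energy is at most $3rw+3r'w/2\le3r'w(r')$.

Labels in $R_j$ lie in $[2^j\theta,1]$, and $\theta\ge\eps/k\ge e^{-L}$. Hence $R_j=0$ for $j>2L$.

\medskip
\noindent\emph{Step 2: the mean square of the label is almost conserved.}
For an active state in $R_j$,
\[
\int r'^2\,dH_{\nu,r}\le4c_{M_j}r^2+4L^6\tau^3w^2\le r^2\Big(1+\frac2{M_j}+\frac4L\Big).
\]
We have $\sum_j1/M_j<1$, and there are at most $2L$ steps. It follows that $\int r^2dR_j\le e^{10}\theta^2$ for every $j$. Since $r\ge2^j\theta$ on the support of $R_j$,
\begin{equation}\label{eq:cons}
\int r^2\,dR_j\le C\theta^2,\qquad\int r\,dR_j\le C2^{-j}\theta,\qquad|R_j|\le C4^{-j}.
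\end{equation}

Let $F$ be $\dd_{\nu_0}$ plus the sum over $j$ of the integrals of $F_{\nu,r}$ over the active part of $R_j$. Let $G$ be the corresponding sum for $G_{\nu,r}$, and let $R$ be the sum of the stopped parts of the $R_j$. Integrating \eqref{eq:split} over the active parts and summing over $j$ gives a telescoping sum equal to $F-G-R$. Each measure $\pi$ used at stage $j$ has total mass zero and satisfies $|\pi|\le CM_j$. Thus Lemma~\ref{lem:four} and \eqref{eq:cons} give
\begin{equation}\label{eq:match}
1\le|F|=|G|+|R|\le C,\qquad|\sP(F-G-R)|\le\frac{C2^L}{(L+1)!}.
\end{equation}
Stopped labels exceed $\tau_0\bar w$, so
\begin{equation}\label{eq:R}
0<|R|\le\frac{CL\theta^2}{(\tau_0\bar w)^2}=\frac{CL^{15}\theta^2}{\bar w^2}.
\end{equation}

\medskip
\noindent\emph{Step 3: the priors.}
For a stopped state $\nu$, let $\nu^*$ be the balanced state obtained by adding intensity $|b(\nu)|/\bar w\le1$ at length $\bar w$, with sign opposite to that of $b(\nu)$. With probability at least $e^{-1}$ the added intensity produces no point, so $\sP_\nu\le e\,\sP_{\nu^*}$ pointwise. Let $R^*$ be the image of $R$ under $\nu\mapsto\nu^*$, and let $\bar R=R^*/|R|$. Define
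\[
\Pi_1=(1-\omega)\frac F{|F|}+\omega\bar R,\qquad
\Pi_0=(1-\omega)\frac{G+R^*}{|F|}+\omega\bar R .
\]
These are probability measures by \eqref{eq:match}, and (i) holds. If $\bar w=w_0$, then $w_0$ is the only length used.

\medskip
\noindent\emph{Step 4: proof of (ii).}
The state $\nu_0$ has imbalance $\theta$ and has $\Pi_1$-probability at least $1/(2|F|)$. This gives the first inequality.

Consider an active $(\nu,r)$ at stage $j$, with $w=w(r)$. The measure $F_{\nu,r}$ has two parts.
\begin{itemize}
\item The atom coming from $\dd_{(1+1/M)\tau}$ has weight at most $2M_j$. Its absolute imbalance is at most $r/M_j$, its mass at most $5r/w_0$, and its energy at most $5rw$.
\item The atoms coming from $\gamma^-$ have total weight at most $4L^6\tau^3\le r/w$. Their absolute imbalance is at most $w$, their mass at most $3r/w_0+1$, and their energy at most $3rw+w^2$.
\end{itemize}
The integrals of $|b|$, mass and energy against $F_{\nu,r}$ are therefore at most $3r$, $CM_jr/w_0$ and $CM_jrw$. Now use $w\le w_0+2r/\tau_0$, the bound $\sum_{j\le2L}M_j\le CL^3$, and \eqref{eq:cons}. With \eqref{eq:w0} and \eqref{eq:theta}, we obtain
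\[
\int|b|\,dF\le C\theta,\qquad\int|\nu|\,dF\le\frac{C\theta}{w_0}\le\frac{Cn}k,\qquad
\int\cE\,dF\le C(\theta w_0+L^{10}\theta^2)\le C\rho\theta .
\]
By \eqref{eq:inv}, each state $\nu^*$ has mass at most $4\bar w/w_0$ and energy at most $4r\bar w\le4\bar w^2$. So the term $\omega\bar R$ contributes no imbalance, mass at most $4\rho\theta/w_0^2\le16n/k$, and energy at most $4\rho\theta$. This proves (ii).

The same argument gives $\int\cE\,dG\le C\rho\theta$. For stopped labels, $4r\bar w\le4r^2/\tau_0$, so $\int\cE\,dR^*\le CL^8\theta^2\le C\rho\theta$. Hence $\int\cE\,d\Pi_0\le C\rho\theta$ as well.

\medskip
\noindent\emph{Step 5: proof of (iii).}
Define $\widetilde\Pi$ like $\Pi_0$, with $G+R$ in place of $G+R^*$. By \eqref{eq:match} and $k\le e^L$,
\[
\mathrm{TV}\big((\sP\Pi_1)^{\otimes k},(\sP\widetilde\Pi)^{\otimes k}\big)\le\frac{C(2e)^L}{(L+1)!}\le\frac\eta2
\]
when $k_0$ is large. Next, $0\le\sP R\le e\,\sP R^*$. Thus, at every count vector $x$,
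\[
|\sP\widetilde\Pi(x)-\sP\Pi_0(x)|\le2|R|\,\sP\bar R(x),\qquad\sP\Pi_0(x)\ge\omega\,\sP\bar R(x).
\]
It follows from \eqref{eq:R} and \eqref{eq:theta} that
\[
k\,\chi^2(\sP\widetilde\Pi\,\|\,\sP\Pi_0)\le\frac{4k|R|^2}\omega\le\frac{CL^{30}k\theta^3}{\rho\bar w^2}\le Cc_1^3 .
\]
The $\chi^2$ divergence between the $k$-fold products is at most $\exp(Cc_1^3)-1$. For small $c_1$, their total variation distance is therefore at most $\eta/2$. This proves (iii). \qed

\section{Proof of the Lower Bounds in Theorem~\ref{th:main}}\label{sm:lower}

\noindent\emph{Step 1: turning types into pairs.}
For small $h$, place $k'=\lfloor1/(2h)\rfloor^D$ cubes of side $2h$ with disjoint interiors in $[0,1]^D$, and let $u_1,\dots,u_{k'}$ be their lower corners. Let $e_1$ be the direction of the first response coordinate. Fix $S=[m]$ and set all other covariates to zero. For a cube $i$ and a length $w$, draw $\Xi\sim\psi$ and, independently, $I$ uniformly from $\{0,\dots,1/w-1\}$. Let $Q_{i,w,+}$ be the law of $(X,Y,Z)$ given by
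\begin{alignat*}{3}
&\text{case (M):}\quad&&Z_S=u_i+h\Xi,\quad X=Iwe_1,\qquad&&Y=X+we_1;\\
&\text{case (V):}\quad&&(X,Z_S)=u_i+h(\Xi+Iwe_1),\qquad&&Y=X+hwe_1 .
\end{alignat*}
Let $Q_{i,w,-}$ be the same law with $X$ and $Y$ swapped.

Under $Q_{i,w,+}$, the pair is a uniformly chosen link in a chain of $1/w$ steps whose endpoints do not depend on $w$. By telescoping, $\PP_{XZ}-\PP_{YZ}$ under $Q_{i,w,\pm}$ equals $\pm w$ times a signed measure that depends only on $i$. The corresponding $\Delta$ is $\pm w h^{-D}\phi((\cdot-u_i)/h)$, where
\[
\phi=\psi\cdot\{\cK(0,\cdot)-\cK(e_1,\cdot)\}\ \text{ in case (M)},\qquad\phi=\psi-\psi(\cdot-e_1)\ \text{ in case (V)}.
\]
In both cases $\|\phi\|_1>0$.

Let $\eta=(1-\alpha-\beta)/10$. Choose $C_1\ge C_0/\eta$ so that, for every $n\ge1$, a Poisson variable with mean $C_1n$ is less than $n$ with probability at most $\eta$. Fix a point $o$ of the sample space at which $X=Y$. For states $\nu^1,\dots,\nu^{k'}$, define
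\[
\Lambda=C_1n\,\dd_o+\sum_{i,w,\pm}\nu^i_{w,\pm}Q_{i,w,\pm},\qquad P=\Lambda/|\Lambda| .
\]
If all states are balanced, then $P\in\cP_0$. If they also use a single length, then $P\in\cP_{\ex}$. In general, with $h_*=1$ in case (M) and $h_*=h$ in case (V),
\begin{equation}\label{eq:embed}
\|\Delta\|_1=\frac{\|\phi\|_1}{|\Lambda|}\sum_i|b(\nu^i)|,\qquad
\E\|X-Y\|^2=\frac{h_*^2}{|\Lambda|}\sum_i\cE(\nu^i).
\end{equation}
Since $\phi$ is smooth and compactly supported, $\|\nabla^p_y\phi\|_1\le C\min(1,\|y\|^p)\le C\|y\|^s$. Hence
\begin{equation}\label{eq:smooth}
\|\nabla^p_y\Delta\|_1\le C\|\Delta\|_1\,h^{-s}\|y\|^s .
\end{equation}

\medskip
\noindent\emph{Step 2: membership in the alternative.}
For a constant $C_2\ge1$ to be chosen, set
\[
\eps'=\frac{4C_1\eps}{c_0\|\phi\|_1},\qquad h=C_2\eps^{1/s},\qquad\kappa'=\frac\kappa{C_2^2}.
\]
For suitable constants in the hypotheses of Theorem~\ref{th:main}, we have $k'\ge k_0$ and $\eps'^2\le\kappa'\le1$. Also $k'\asymp k$ and $\log(k'/\eps')\asymp\log(1/\eps)$. Suppose that $n\ge1$ is below one of the three claimed lower bounds, with $c$ small. Then the corresponding part of Proposition~\ref{prop:priors} applies to $(k',\eps',\kappa')$.

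Draw the states independently from $\Pi_1$. By (ii), Hoeffding's inequality and three applications of Markov's inequality, the following hold with probability at least $1-4\eta$ when $k'$ is large:
\[
\frac{c_0n\eps'}2\le\sum_i|b(\nu^i)|\le C_1n\eps',\qquad\sum_i|\nu^i|\le C_1n,\qquad\sum_i\cE(\nu^i)\le C_1n\kappa' .
\]
On this event $C_1n\le|\Lambda|\le2C_1n$. Then \eqref{eq:embed} gives
\[
\eps\le\|\Delta\|_1\le\|\phi\|_1\eps',\qquad\E\|X-Y\|^2\le h_*^2\kappa'\le\delta^2 .
\]
By \eqref{eq:smooth}, Assumption~\ref{ass}(a) also holds if $C_2$ is large. So $P\in\cA(\eps,\delta)$ with probability at least $1-4\eta$.

If the states are drawn from $\Pi_0$, then $P$ always belongs to $\cP_0$, and to $\cP_{\ex}$ for the exchangeable bound. For the last statement of the theorem, the energy bound on $\Pi_0$ gives in addition $\E\|X-Y\|^2\le\delta^2$ with probability at least $1-\eta$.

\medskip
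\noindent\emph{Step 3: reduction.}
Suppose that a test based on $n$ observations has level $\alpha$ over the null class in question and power at least $1-\beta$ over $\cA(\eps,\delta)$. Given counts with laws $\sP_{\nu^1},\dots,\sP_{\nu^{k'}}$, we can generate a Poisson process with intensity $\Lambda$ without knowing the states. Draw the prescribed number of points from each $Q_{i,w,\pm}$, and add a Poisson number of copies of $o$ with mean $C_1n$.

Given their number, the points taken in random order are independent draws from $P$. Apply the test to the first $n$ of them, and accept if there are fewer than $n$, which has probability at most $\eta$. This procedure rejects with probability at most $\alpha+\eta$ under $(\sP\Pi_0)^{\otimes k'}$, and at least $1-\beta-5\eta$ under $(\sP\Pi_1)^{\otimes k'}$. By (iii), $1-\alpha-\beta\le7\eta$, contradicting the choice of $\eta$. \qed

\end{document}
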